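# Conditionally positive definite kernels: a short variational proof of the generalized Aronszajn theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P$ be a finite-dimensional space of real functions on an arbitrary set, and let $K$ be a symmetric kernel that is $\mathcal P$-conditionally positive definite in the sense of Auffray and Barbillon. These authors proved that $(K,\mathcal P)$ determines a unique semi-Hilbert space of functions with null space $\mathcal P$ and a generalized reproducing property. We give a short, self-contained proof of their full theorem. The semi-norm is defined at the outset by a supremum. Shifting the variable in this supremum gives one identity, from which the density of the kernel functions, the inner product and the reproducing property all follow. The proof uses no auxiliary kernel, abstract completion, Riesz representation or orthogonal projection.

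**Key-words:** conditionally positive definite kernel, R.K.H.S, semi-Hilbert space, native space, convex conjugate

## 1 Introduction

Spline interpolation, kriging and regularized regression all rely on a function space attached to a kernel. The model for such a correspondence is the following result [2], in which $K_x=K(x,\cdot)$.

**Theorem 1.1 (Aronszajn)** *Let $K:E\times E\to\mathbb R$ be symmetric, with all matrices $(K(x_l,x_m))_{l,m}$ positive semi-definite. Exactly one Hilbert space of real functions on $E$ contains every $K_x$ and satisfies $f(x)=\langle f,K_x\rangle$ for all its elements $f$ and all $x\in E$.*

This space is the reproducing kernel Hilbert space (R.K.H.S) of $K$. Auffray and Barbillon [3, Theorem 4.1] extended the result to kernels that are conditionally positive definite with respect to a finite-dimensional function space $\mathcal P$ (Definition 2.1 below). The Hilbert space then becomes a semi-Hilbert space with null space $\mathcal P$. Unlike the native space theory of Schaback [7] and Wendland [9], their theorem does not require strict positivity. Our aim is to simplify its proof.

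Let us first recall how such spaces have been built.

The first method is completion. In [7] and [9], an abstract completion is realized as a function space, to which $\mathcal P$ is added. In [3], this is done through an auxiliary kernel depending on a unisolvent set. The reproducing property must then be checked for every other such set.

The second method is duality, and it is the shortest we know. Following Madych and Nelson [5] (see also [7]), one takes the functions $f$ for which $\lambda\mapsto\lambda(f)$ is bounded on the finitely supported measures annihilating $\mathcal P$. It remains to show that the dual semi-norm comes from an inner product and that the kernel functions are dense. For this, one completes the space of measures and applies Riesz's theorem, as in [1, Section 3].

Finally, in the unconditional case, one can take limits over finite-dimensional pieces. Alpay and Jorgensen [1, Section 4] use inverse Gram matrices, and Neumaier [6, Section 2] uses nets of functionals.

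Here we start from the formula
$$\|f\|^2=\sup_\lambda\,\{2\lambda(f)-\lambda(K\lambda)\},$$
where $\lambda$ ranges over the same measures and $K\lambda$ is the function $x\mapsto\lambda(K_x)$. A translation of $\lambda$ gives
$$\|f-K\mu\|^2=\|f\|^2-\{2\mu(f)-\mu(K\mu)\}.$$
We read this identity in three ways:

- at $f=0$, it computes the semi-norm of $K\mu$;
- after taking the infimum over $\mu$, it says that the functions $K\mu$ are dense;
- solved for $\mu(f)$, it is the reproducing property, and bilinearity follows from it.

The supremum formula is not new. It is the convex conjugate form of the Madych–Nelson semi-norm, and is a known property of an R.K.H.S once that space has been built (see for instance [8, Section 5.5]). Defining a Hilbert norm by a supremum of quadratic expressions is also the idea behind de Branges–Rovnyak complementation [4]. Our contribution is to derive the whole theorem from the translation identity, a use of it that we have not seen elsewhere.

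Section 2 fixes the notation. Section 3 introduces the semi-norm and proves the identity. Section 4 states and proves the theorem, and Section 5 compares the proof with the earlier ones. No cited result, Theorem 1.1 included, is used in the proof.

## 2 Definitions and notation

The setting is that of [3]:

- $E$ is any set, and $\mathbb R^E$ is the space of real functions on it;
- $\mathcal P\subset\mathbb R^E$ is a subspace of finite dimension $n\ge0$;
- $K:E\times E\to\mathbb R$ is symmetric.

### 2.1 Finitely supported measures

Let $\mathcal M$ be the linear span of the evaluations $\delta_x:f\in\mathbb R^E\mapsto f(x)$, and let $\mathcal M_{\mathcal P}$ be the subspace of those $\lambda\in\mathcal M$ that vanish on $\mathcal P$. For $\lambda=\sum_l\lambda_l\delta_{x_l}$, set
$$K\lambda=\sum_l\lambda_lK_{x_l},\qquad q(\lambda)=\lambda(K\lambda)=\sum_{l,m}\lambda_l\lambda_mK(x_l,x_m).$$
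The function $K\lambda$ is written $F_K(\lambda)$ in [3]. Since $K$ is symmetric, $\lambda(K\mu)=\mu(K\lambda)$. This number therefore depends only on the functions $K\lambda$ and $K\mu$, and defines a symmetric bilinear form
$$\langle K\lambda,K\mu\rangle_{\mathcal F}=\mu(K\lambda)\qquad\text{on}\qquad\mathcal F=\{K\lambda:\lambda\in\mathcal M_{\mathcal P}\}.$$

**Definition 2.1** *The kernel $K$ is $\mathcal P$-conditionally positive if $q\ge0$ on $\mathcal M_{\mathcal P}$. It is $\mathcal P$-conditionally positive definite if, in addition, $\mathcal P\cap\mathcal F=\{0\}$.*

### 2.2 Unisolvent sets

A finite set is *$\mathcal P$-unisolvent* if no nonzero element of $\mathcal P$ vanishes on it, that is, if the evaluations at its points span the dual $\mathcal P^*$. It is minimal exactly when these evaluations form a basis. Minimal sets exist, because the evaluations at all points of $E$ span $\mathcal P^*$.

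Let $\Xi=\{\xi_1,\dots,\xi_n\}$ be such a set, and let $h_1,\dots,h_n$ be the dual basis of $\mathcal P$. Put
$$\pi^\Xi(f)=\sum_kf(\xi_k)h_k,\qquad\delta^\Xi_x=\delta_x-\sum_kh_k(x)\delta_{\xi_k}.$$
Then $\pi^\Xi$ is a linear projector of $\mathbb R^E$ onto $\mathcal P$, and
$$\delta_x^\Xi(f)=f(x)-\pi^\Xi(f)(x).\tag{2.1}$$
Hence $\delta^\Xi_x\in\mathcal M_{\mathcal P}$, and a function annihilated by all the $\delta_x^\Xi$ equals its image under $\pi^\Xi$. Thus
$$f\in\mathcal P\iff\lambda(f)=0\ \text{ for all }\lambda\in\mathcal M_{\mathcal P}.\tag{2.2}$$
Moreover, every $\lambda=\sum_l\lambda_l\delta_{x_l}\in\mathcal M_{\mathcal P}$ satisfies
$$\lambda=\sum_l\lambda_l\delta^\Xi_{x_l},\tag{2.3}$$
because the right-hand side sends $f$ to $\lambda(f-\pi^\Xi(f))=\lambda(f)$.

## 3 Semi-norm induced by $K$

In this section, $K$ is $\mathcal P$-conditionally positive.

**Definition 3.1** *For $f\in\mathbb R^E$, define $\|f\|\in[0,\infty]$ by*
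$$\|f\|^2=\sup_{\lambda\in\mathcal M_{\mathcal P}}\{2\lambda(f)-q(\lambda)\},\tag{3.1}$$
*and let $\mathcal H=\{f\in\mathbb R^E:\|f\|<\infty\}$.*

The supremum is nonnegative since $\lambda=0$ is allowed. Scaling and translating $\lambda$ give the two parts of the next lemma.

**Lemma 3.1** *Let $f\in\mathbb R^E$, $0\le c<\infty$ and $\mu\in\mathcal M_{\mathcal P}$. Then*
$$\|f\|\le c\iff|\lambda(f)|\le c\sqrt{q(\lambda)}\ \text{ for all }\lambda\in\mathcal M_{\mathcal P},\tag{3.2}$$
$$\|f-K\mu\|^2=\|f\|^2-\{2\mu(f)-q(\mu)\}.\tag{3.3}$$

**Proof**
The inequality $\|f\|\le c$ says that $t^2q(\lambda)-2t\lambda(f)+c^2\ge0$ for all $t\in\mathbb R$ and $\lambda\in\mathcal M_{\mathcal P}$. For fixed $\lambda$, this holds for all $t$ exactly when $\lambda(f)^2\le c^2q(\lambda)$. (If $q(\lambda)=0$, both conditions say $\lambda(f)=0$.) This proves (3.2).

Since $q(\lambda+\mu)=q(\lambda)+2\lambda(K\mu)+q(\mu)$, we have
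$$2\lambda(f-K\mu)-q(\lambda)=\{2(\lambda+\mu)(f)-q(\lambda+\mu)\}-\{2\mu(f)-q(\mu)\}.$$
Taking the supremum over $\lambda\in\mathcal M_{\mathcal P}$ gives (3.3). $\square$

**Proposition 3.1**

1. *$\mathcal H$ is a vector space containing $\mathcal P$, and $\|\cdot\|$ is a semi-norm on it that vanishes exactly on $\mathcal P$.*
2. *$\|K\mu\|^2=q(\mu)$ for all $\mu\in\mathcal M_{\mathcal P}$, and $\mathcal F$ is a dense subspace of $\mathcal H$.*
3. *Every Cauchy sequence in $\mathcal H$ has a limit in $\mathcal H$.*

**Proof**

1. By (3.2), $\|f\|$ is the least constant $c$ such that $|\lambda(f)|\le c\sqrt{q(\lambda)}$ on $\mathcal M_{\mathcal P}$. It is therefore subadditive and absolutely homogeneous in $f$. By (2.2), it vanishes exactly on $\mathcal P$.

2. Taking $f=0$ in (3.3) gives $\|K\mu\|^2=q(\mu)$, so $\mathcal F\subset\mathcal H$. For $f\in\mathcal H$, (3.3) and (3.1) give
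$$\inf_{\mu\in\mathcal M_{\mathcal P}}\|f-K\mu\|^2=\|f\|^2-\|f\|^2=0.$$

3. Let $(f_j)$ be Cauchy, so that $\varepsilon_j=\sup_{i\ge j}\|f_i-f_j\|\to0$. For $i\ge j$ and $\lambda\in\mathcal M_{\mathcal P}$, (3.2) gives
$$|\lambda(f_i)-\lambda(f_j)|\le\varepsilon_j\sqrt{q(\lambda)}.$$
Fixing a minimal unisolvent set $\Xi$, we may thus define $f(x)=\lim_i\delta^\Xi_x(f_i)$. By (2.3), $\lambda(f_i)\to\lambda(f)$ for every $\lambda\in\mathcal M_{\mathcal P}$. Letting $i\to\infty$ above and using (3.2), we get $\|f-f_j\|\le\varepsilon_j$. So $f\in\mathcal H$ and $f_j\to f$. $\square$

## 4 The reproducing kernel semi-Hilbert space

**Definition 4.1** *Consider a real vector space with a positive semi-definite symmetric bilinear form. Its null space is the set of vectors of semi-norm zero. The space is semi-Hilbert if its quotient by the null space is a Hilbert space or, equivalently, if every Cauchy sequence has a limit.*

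We can now state the theorem of Auffray and Barbillon.

**Theorem 4.1** *Let $K$ be $\mathcal P$-conditionally positive definite. Exactly one semi-Hilbert space $(\mathcal G,\langle\cdot,\cdot\rangle_{\mathcal G})$ of real functions on $E$ has the following properties:*

1. *it contains $(\mathcal F,\langle\cdot,\cdot\rangle_{\mathcal F})$ as a pre-Hilbert subspace;*
2. *it contains $\mathcal P$, which is its null space;*
3. *for every minimal $\mathcal P$-unisolvent set $\Xi$, every $f\in\mathcal G$ and every $x\in E$,*
$$f(x)=\pi^\Xi(f)(x)+\langle f,K\delta^\Xi_x\rangle_{\mathcal G}.$$

*This space is $\mathcal H$, with the semi-norm (3.1).*

By (2.1), the formula in property 3 reads $\langle f,K\delta_x^\Xi\rangle_{\mathcal G}=\delta_x^\Xi(f)$. By (2.3), the $\delta_x^\Xi$ span $\mathcal M_{\mathcal P}$ for each $\Xi$. Property 3 is therefore equivalent to
$$\langle f,K\mu\rangle_{\mathcal G}=\mu(f)\qquad\text{for all }f\in\mathcal G,\ \mu\in\mathcal M_{\mathcal P}.\tag{4.1}$$

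### 4.1 Existence

For $f,g\in\mathcal H$, set
$$\langle f,g\rangle=\tfrac12\left(\|f\|^2+\|g\|^2-\|f-g\|^2\right).$$
This expression is symmetric and satisfies $\langle f,f\rangle=\|f\|^2$. It is continuous in $g$, by the triangle inequality. Since $\|K\mu\|^2=q(\mu)$, identity (3.3) says precisely that
$$\langle f,K\mu\rangle=\mu(f)\qquad\text{for all }f\in\mathcal H,\ \mu\in\mathcal M_{\mathcal P}.\tag{4.2}$$

In particular, $\langle\cdot,g\rangle$ is linear when $g\in\mathcal F$. As $\mathcal F$ is dense, $\langle\cdot,g\rangle$ is a pointwise limit of linear maps for every $g\in\mathcal H$, and so is linear too. Hence $\langle\cdot,\cdot\rangle$ is bilinear.

By Proposition 3.1, $\mathcal H$ is then a semi-Hilbert space with property 2. Property 3 is (4.2). Taking $f=K\lambda$ in (4.2) shows that the form restricts to $\langle\cdot,\cdot\rangle_{\mathcal F}$ on $\mathcal F$. It is definite there because $\mathcal P\cap\mathcal F=\{0\}$, which gives property 1. $\square$

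### 4.2 Uniqueness

Let $\mathcal G$ have the three properties. For $g\in\mathcal G$ and $\lambda\in\mathcal M_{\mathcal P}$, property 1 and (4.1) give
$$2\lambda(g)-q(\lambda)=\|g\|_{\mathcal G}^2-\|g-K\lambda\|_{\mathcal G}^2\le\|g\|_{\mathcal G}^2.$$
Hence $\mathcal G\subset\mathcal H$ and $\|g\|\le\|g\|_{\mathcal G}$.

Conversely, let $f\in\mathcal H$, and choose $f_j\in\mathcal F$ with $\|f-f_j\|\to0$. The two semi-norms agree on $\mathcal F$, so $(f_j)$ is Cauchy in $\mathcal G$ and has a limit $g$ there. By the inequality just proved, $f_j\to g$ in $\mathcal H$ as well. Thus $\|f-g\|=0$, that is, $f-g\in\mathcal P$. Property 2 now gives $f\in\mathcal G$ and
$$\|f\|_{\mathcal G}=\|g\|_{\mathcal G}=\lim_j\|f_j\|_{\mathcal G}=\lim_j\|f_j\|=\|f\|.$$
So $\mathcal G=\mathcal H$ with the same semi-norm and, by polarization, the same bilinear form. This proves Theorem 4.1. $\square$

### 4.3 Positive definite case and a by-product

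When $\mathcal P=\{0\}$, we have $\Xi=\emptyset$, $\pi^\Xi=0$ and $\delta_x^\Xi=\delta_x$, so Theorem 4.1 becomes Theorem 1.1. The decomposition from which the space is built in [3] (Proposition 4.2 there) is now a consequence.

**Proposition 4.1** *Let $K$ be $\mathcal P$-conditionally positive definite, and let $\Xi$ be a minimal $\mathcal P$-unisolvent set. Then $\mathcal H^\Xi=\{f\in\mathcal H:f|_\Xi=0\}$ is the R.K.H.S of the kernel $K^\Xi(x,y)=\delta_y^\Xi(K\delta_x^\Xi)$. Moreover, $\mathcal H=\mathcal P\oplus\mathcal H^\Xi$ with projectors $\pi^\Xi$ and $\mathrm{Id}-\pi^\Xi$, and the latter preserves the bilinear form.*

**Proof**
On $\mathcal H$, the projector $\pi^\Xi$ has range $\mathcal P$ and kernel $\mathcal H^\Xi$, which gives the direct sum. Since $\mathcal P$ is the null space, $\mathrm{Id}-\pi^\Xi$ preserves the form, and $\mathcal H^\Xi\cong\mathcal H/\mathcal P$ is a Hilbert space. By (2.1), $K^\Xi_x=(\mathrm{Id}-\pi^\Xi)(K\delta_x^\Xi)\in\mathcal H^\Xi$. For $f\in\mathcal H^\Xi$, (4.2) then gives $\langle f,K_x^\Xi\rangle=\delta_x^\Xi(f)=f(x)$. $\square$

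**Remark 1** The hypothesis $\mathcal P\cap\mathcal F=\{0\}$ was used only to make the form definite on $\mathcal F$. Theorem 4.1 thus holds for every $\mathcal P$-conditionally positive kernel, provided property 1 asks only that $\mathcal F\subset\mathcal G$ and that the two forms agree on $\mathcal F$.

## 5 Discussion

Theorem 4.1 has been proved under the hypotheses of [3], with no strict positivity, separability or topology on $E$. The table compares the argument with the two main earlier methods.

| Step | Completion, as in [3] | Duality | This proof |
|---|---|---|---|
| Auxiliary Hilbert space | Completion built from $K^\Xi$, then embedded in $\mathbb R^E$ | Completion of $\mathcal M_{\mathcal P}$ modulo null vectors | None |
| Inner product | Transported from that space | Transported by Riesz's theorem | Polarization of (3.1) |
| Density of $\mathcal F$ | Transported from the completion | Transported by Riesz's theorem | Infimum in (3.3) |
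| Reproducing property | Computation with two unisolvent sets | Read from the Riesz map | Rearrangement of (3.3) |

Uniqueness also becomes easier. The usual argument shows that $\mathcal F$ is dense in every candidate space, which rests on the projection theorem, and then extends an isometry between quotients. Section 4.2 needs density only in $\mathcal H$, where it is already known. Compared with the finite-dimensional constructions of [1] and [6], we need no nets and no inverse matrices, so singular Gram matrices require no special treatment.

The duality proof is also brief if completion and Riesz's theorem are taken as given. The gain here is that the one-line identity (3.3) replaces both, and both even follow from what we have proved. To see this, let $E$ be a real pre-Hilbert space, $K$ its inner product and $\mathcal P=\{0\}$. Then $x\mapsto K_x$ is a linear isometry of $E$ onto $\mathcal F$, so $\mathcal H$ is a completion of $E$. If $E$ is complete, uniqueness gives $\mathcal H=\mathcal F$. Every bounded linear functional on $E$ belongs to $\mathcal H$ by (3.2), and hence equals some $K_x$, which is Riesz's theorem.
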